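# Consistency of Fully Bayesian Optimization with Priors on the Process Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization usually has to learn the variance of its Gaussian process model from the evaluations. Plugging in the maximum likelihood estimate is known to break the convergence of expected improvement (EI), and the standard remedy is to integrate the variance out under a prior. However, whether this fully Bayesian policy converges has remained open. We settle the question for noise-free optimization in Matérn reproducing kernel Hilbert spaces, for both EI and Thompson sampling (TS). We first prove that both policies converge on every objective if the prior mass near zero variance is doubly exponentially small in a precise sense. A slightly stronger condition gives the minimax exponent. We then prove that the first condition is necessary. In particular, the Jeffreys, inverse-gamma, log-normal and half-Cauchy priors all fail on smooth objectives of arbitrarily small norm. For borderline priors, we find the exact norm at which convergence breaks down. Finally, truncating the variance from below at a nonincreasing level $t_n^2$ repairs a failing prior if and only if $\limsup_n t_n^2\log n=\infty$.

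## 1 Introduction

In Bayesian optimization, an agent searches for the minimum of an unknown function by evaluating it at sequentially chosen points. The agent models the function by a Gaussian process and uses the posterior to choose the next point, typically by expected improvement (EI; Jones et al., 1998) or Thompson sampling (TS). When the covariance is fixed in advance, EI converges on every function in the associated reproducing kernel Hilbert space (RKHS) (Vazquez and Bect, 2010; Bull, 2011).

In practice the process variance is unknown. Bull (2011) showed that EI with the maximum likelihood variance can miss the minimum of a smooth function forever. A widely used alternative puts a prior on the variance and averages over its posterior. This gives Student EI for conjugate priors (Williams et al., 2000; Shah et al., 2014) and integrated EI in general (Snoek et al., 2012). Benassi et al. (2011) advocated this approach as a remedy for underestimated variances, on numerical evidence. To our knowledge, it has not been determined for which priors it converges.

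In this paper, we characterize these priors for Matérn kernels of every smoothness $\nu$ and in every dimension $d$. The answer is the same for EI and TS. It depends on one index $\kappa\in[0,\infty]$, which measures how thin the prior is near zero. We make three contributions.

- We prove that the fully Bayesian policies converge on the whole RKHS if and only if $\kappa=\infty$. The usual priors have $\kappa=0$. For TS, and for EI with $\nu<2$, these priors fail on an open set of objectives.
- We show that, for a known length scale, convergence from all initial designs breaks down at RKHS norm exactly $\sqrt{2\kappa\nu/d}$ for EI and $\sqrt{2\kappa}$ for TS.
- We determine how much truncation repairs a failing prior. A thin prior or a vanishing truncation gives the rate $n^{-\nu/d+o(1)}$, whose exponent is minimax optimal.

Section 2 sets up the problem, and Section 3 defines the policies and the index. Section 4 states the results. Section 5 outlines the analysis, and the appendices contain the complete proofs.

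## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X=[0,1]^d$ and $0<\nu<\infty$. Let $K$ be the Matérn function, with $K(0)=1$ and Fourier transform proportional to $(1+|\xi|^2)^{-\nu-d/2}$. For length scales $\theta$ in a compact set $\Theta\subset(0,\infty)^d$, put $K_\theta(x,y)=K(((x^{(i)}-y^{(i)})/\theta_i)_{i\le d})$. The RKHS of every $K_\theta$ is the Sobolev space $H=H^{\nu+d/2}(\mathcal X)$.

The objective is a fixed $f\in H$ with a minimizer $x^*$. After noise-free evaluations at distinct points $x_1,\dots,x_n$, the best value and the simple regret are
$$z_n=\min_{i\le n}f(x_i),\qquad r_n=z_n-f(x^*).$$
A policy is *consistent* on $f$ if $r_n\to0$ almost surely.

The agent models $f$ as a Gaussian process with covariance $\sigma^2K_\theta$. Its mean is either zero ($q=0$) or an unknown constant with a flat prior ($q=1$). For $q=0$, let $\|f\|_\theta$ be the RKHS norm. For $q=1$, let it be the smallest RKHS norm of $f$ minus a constant. Put $\|f\|=\sup_\theta\|f\|_\theta$.

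We use the standard description of the posterior (see Kanagawa et al., 2018; Bull, 2011). Let
$$V_n=\{h\in H:h(x_1)=\dots=h(x_n)=0\}.$$
Given $(\sigma,\theta)$, the posterior is the law of $\hat f_{n,\theta}+\sigma W_{n,\theta}$. Here $\hat f_{n,\theta}$ is the interpolant of smallest $\|\cdot\|_\theta$, which is orthogonal to $V_n$. The covariance of the centered Gaussian process $W_{n,\theta}$ is the reproducing kernel of $(V_n,\|\cdot\|_\theta)$. Its standard deviation is
$$s_{n,\theta}(x)=\sup\{h(x):h\in V_n,\ \|h\|_\theta\le1\}.$$
We write $s_n=\sup_\theta s_{n,\theta}$ and $R_{n,\theta}=\|\hat f_{n,\theta}\|_\theta$. The quantity $R_{n,\theta}$ is nondecreasing in $n$, and
$$R_{n,\theta}\le\|f\|,\qquad |f(x)-\hat f_{n,\theta}(x)|\le\|f\|\,s_{n,\theta}(x).\tag{1}$$

Step $n$ is the choice of $x_{n+1}$. We call it *flat* if $R_{n,\theta}=0$, that is, if all observed values are zero ($q=0$) or equal ($q=1$). At a flat step, $\hat f_{n,\theta}\equiv z_n$.

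Throughout, $Z$ is a standard normal variable with distribution function $\Phi$. The constants $c,C,C_0,C_1$ depend only on $d,\nu,\Theta$. Primed constants may also depend on other fixed quantities.

### 2.2 Minimax lower bound

Bull (2011, Theorem 1) proved that the minimax expected simple regret over a ball of $H$ has order $n^{-\nu/d}$. No policy can therefore have a better exponent than $\nu/d$ uniformly over a ball.

### 2.3 Relation with plug-in estimates

The maximum likelihood estimate of $\sigma^2$ is $R_{n,\theta}^2/n$, which tends to zero on $H$ (see also Karvonen et al., 2020). The negative result of Bull (2011, Theorem 3) covers plug-in estimates $c_nR_{n,\theta}^2$ with $c_n=o(1/\log n)$. His counterexample combines a plateau with a hidden dip, and we use this construction in Theorems 2 and 3. He restored convergence by taking $c_n=1$, and obtained near-minimax rates for all $\nu$ by adding randomly placed evaluations.

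Other guarantees with unknown hyperparameters concern confidence-bound policies with scheduled or estimated parameters (Berkenkamp et al., 2019; Wang, 2026). They do not determine the effect of a prior on $\sigma$.

## 3 Fully Bayesian policies and priors on the scale

Let the prior $\pi$ of $\sigma$ be a nonzero Borel measure on $(0,\infty)$, possibly improper. Fix $n_0\ge1$, put $\bar\pi(d\sigma)=\sigma^{q-n_0}\pi(d\sigma)$, and assume that
$$\int(1+\sigma)e^{-\lambda/\sigma^2}\,\bar\pi(d\sigma)<\infty\qquad\text{for all }\lambda>0.$$
This says only that $n_0$ evaluations give a proper posterior with a finite mean. It holds for every proper prior with $n_0=q+1$, and for the Jeffreys prior $d\sigma/\sigma$ with $n_0=q+2$. At a non-flat step $n\ge n_0$, the posterior of $\sigma$ given $\theta$ is
$$\rho_{n,\theta}(d\sigma)\propto\sigma^{-(n-n_0)}\exp\!\Big(-\frac{R_{n,\theta}^2}{2\sigma^2}\Big)\bar\pi(d\sigma).\tag{2}$$

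### 3.1 Selection procedure

Let $\mu_n$ be any probability measure on $\Theta$ computed from the data. It can be the exact posterior of $\theta$ under a prior independent of $\sigma$, a Monte Carlo approximation, or a point estimate.

We also allow a deterministic nonincreasing truncation level $t_n\ge0$. The choice $t_n\equiv0$ gives the usual fully Bayesian policies. A truncation that depends on the sample size was used by Lee et al. (2023) to repair noninformative priors in finite-armed bandits.

> **Algorithm 1 (fully Bayesian EI and TS).**
>
> Evaluate $f$ on an initial design of $\bar n\ge n_0$ distinct points, possibly random and independent of $f$. Then, for $n=\bar n,\bar n+1,\dots$:
>
> 1. If the step is flat, let $x_{n+1}$ maximize $s_n$.
> 2. Otherwise, define a random function $F$ by
> $$\theta\sim\mu_n,\quad\sigma\sim\rho_{n,\theta},\quad\bar\sigma=\max(\sigma,t_n),\quad F=\hat f_{n,\theta}+\bar\sigma W_{n,\theta}.$$
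>    - **EI:** let $x_{n+1}$ maximize $\mathbb E_n(z_n-F(x))_+$.
>    - **TS:** draw $(\theta,\sigma,F)$ until $\min F<z_n$, and let $x_{n+1}$ minimize $F$.

Here $\mathbb P_n,\mathbb E_n$ condition on the history, and $\mathbb P_{n,\theta},\mathbb E_{n,\theta}$ also condition on $\theta$. Ties are broken by any measurable rule.

The rule for flat steps is needed because (2) may then be improper. For a known $\theta$, it is what EI does for every value of $\sigma$. The redrawing in TS only skips draws that would repeat the evaluation of a best point.

Put $I_{n,\theta}(G)=\mathbb E_{n,\theta}(\bar\sigma Z-G)_+$, which is positive and nonincreasing in $G$. EI maximizes the $\mu_n$-average of
$$\mathrm{EI}_{n,\theta}(x)=s_{n,\theta}(x)\,I_{n,\theta}\!\Big(\frac{\hat f_{n,\theta}(x)-z_n}{s_{n,\theta}(x)}\Big),\tag{3}$$
which is zero at the design points.

### 3.2 Interpretation of the index $\kappa$

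Let $M(b)=\int_{(0,b]}e^{-1/\sigma^2}\pi(d\sigma)$. With $\log\log(1/0)=\infty$, define
$$\kappa_\pi=\limsup_{b\downarrow0}\,b^2\log\log\frac1{M(b)},\qquad \kappa=\max\Big\{\kappa_\pi,\ \limsup_{n\to\infty}t_n^2\log n\Big\}.\tag{4}$$
If $\pi$ has a density of at least $e^{-C'/\sigma^2}$ near zero, then
$$\log(1/M(b))=O(b^{-2}),\tag{5}$$
and hence $\kappa_\pi=0$. This covers all power priors, including the Jeffreys prior, as well as the inverse-gamma, gamma, log-normal and half-Cauchy priors. The density $\sigma^{-1}\exp(-e^{a/\sigma^2})$ has $\kappa_\pi=a$. The density $\sigma^{-1}\exp(-e^{1/\sigma^3})$ has full support and $\kappa_\pi=\infty$.

The following heuristic explains the definition. Since $R_{n,\theta}$ is bounded, (2) pushes $\sigma$ down until the prior mass is about $e^{-n}$, that is, until $\sigma^2\approx\kappa/\log n$. A point whose predicted value exceeds $z_n$ by $Gs_{n,\theta}$ then looks like an improvement with probability about $n^{-G^2/(2\kappa)}$. TS can abandon the point when these probabilities are summable. EI can abandon it when they fall below $n^{-\nu/d}$, the order of the uncertainty that remains on a plateau.

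## 4 Main results

We begin with the priors that guarantee convergence.

**Theorem 1.** *If $\kappa=\infty$, then EI and TS are consistent on every $f\in H$, for every initial design. If moreover*
$$\lim_{b\downarrow0}b^2\log\log(1/M(b))=\infty\quad\text{or}\quad\lim_{n\to\infty}t_n^2\log n=\infty,\tag{6}$$
*then both policies satisfy, for every $R>0$,*
$$\sup_{\|f\|\le R}\mathbb E[r_n]\le n^{-\nu/d+o(1)}.$$

A known variance is the special case where $\pi$ is a point mass, and we claim no priority for that case. The content of the theorem is that the scale may tend to zero. The next result shows that its condition is necessary.

**Theorem 2.** *Let $\kappa<k<\infty$ and $\varepsilon\in(0,1)$. For either policy and every law of the initial design, there are $f\in C^\infty(\mathcal X)$ and $\Delta>0$ such that*
$$\|f\|\le C_\varepsilon\sqrt k,\qquad\mathbb P(r_n\ge\Delta\text{ for all }n)\ge1-\varepsilon.$$
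*The constant $C_\varepsilon$ depends only on $\varepsilon,d,\nu,\Theta$.*

Thus each policy is consistent on all of $H$ if and only if $\kappa=\infty$. For the usual priors, the counterexample can have arbitrarily small norm. When the length scale is known, the transition can be located exactly.

**Theorem 3.** *Let $\Theta$ be a singleton and $\kappa<\infty$. Put $R_c=\sqrt{2\kappa\nu/d}$ for EI and $R_c=\sqrt{2\kappa}$ for TS.*

*(i) If $\|f\|<R_c$, the policy is consistent on $f$ for every initial design.*

*(ii) If $R>R_c$ and $\varepsilon>0$, there are an initial design and an $f$ with $\|f\|\le R$ such that $\inf_nr_n>0$ with probability at least $1-\varepsilon$.*

These counterexamples have a plateau, so one might hope that failure is exceptional. The next theorem needs no plateau. It shows that one poor observation creates a permanent blind spot.

**Theorem 4.** *Consider either TS with $\kappa<\infty$, or EI with $\nu<2$, $t_n\equiv0$ and a prior satisfying (5). Fix a deterministic initial design and $R,a,\varepsilon>0$. There is $\ell>0$ with the following property. If*
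$$\|f\|\le R\quad\text{and}\quad f\ge z_{\bar n}+a\ \text{ on }\{x_1\}\cup\partial\mathcal X,$$
*then with probability at least $1-\varepsilon$ no point $x_n$ with $n>\bar n$ lies within distance $\ell$ of $x_1$.*

*Consequently, if the initial design contains an interior point other than $x_1$, there is a nonempty open subset of $H$ on which $\mathbb P(\inf_nr_n\ge1)\ge1-\varepsilon$.*

Finally, Theorems 1 and 2 determine which truncations repair a prior.

**Corollary 5.** *Let $\kappa_\pi<\infty$. Truncated EI and TS are consistent on all of $H$ if and only if $\limsup_nt_n^2\log n=\infty$. If $t_n^2\log n\to\infty$, they attain the rate $n^{-\nu/d+o(1)}$ on every ball.*

For example, one can keep an inverse-gamma prior and take $t_n=(\log(n+1))^{-1/3}$. This choice requires no bound on $\|f\|$.

## 5 Proof outline

The analysis starts with two bounds on the uncertainty that hold for any policy.

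**Lemma 6.** *For every sequence of points and every $\eta>0$, at most $C_0\eta^{-d/\nu}$ indices $n\ge1$ satisfy $s_n(x_{n+1})>\eta$.*

Bounds of this type come from the analysis of greedy approximation (Wenzel et al., 2023; Li and Siegel, 2024). We include a short proof.

**Lemma 7.** *For $\eta\in(0,1/2]$, $\delta\in(0,1)$ and $y\ge0$,*
$$\mathbb P_{n,\theta}\Big(\inf_{x:\,s_n(x)\le\eta}W_{n,\theta}(x)\le-\eta y\Big)\le\eta^{-C_1/\delta}e^{-(1-\delta)y^2/2}.$$

For the positive results, we show that the scale stays large over long windows. Given $k>0$, write $b_N=\sqrt{k/\log N}$.

**Lemma 8.** *Fix $R>0$. There is $S<\infty$ such that $\mathbb E_{n,\theta}[\bar\sigma]\le S$ whenever $0<R_{n,\theta}\le R$. Moreover, $\mathbb P_{n,\theta}(\bar\sigma\ge b_N)\ge1/2$ for all $n_0\le n\le N$ in each of the following cases:*

*(i) $k<\kappa$, $R_{n,\theta}\in[R_0,R]$ for a fixed $R_0>0$, and $N$ belongs to a suitable infinite deterministic set;*

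*(ii) condition (6) holds, $R_{n,\theta}\in(0,R]$, and $N$ is large enough.*

Call a step *$N$-active* if it is flat or if $\mathbb P_{n,\theta}(\bar\sigma\ge b_N)\ge1/2$ for all $\theta$. Let $\mathcal A_N$ be the event that all steps in $[N/4,N]$ are $N$-active. Both policies make progress on this event.

**Lemma 9.** *Let $\|f\|\le R$ and $N\ge4\bar n$. The $o(1)$ terms below are uniform in $f$.*

*(i) Consider EI on $\mathcal A_N$. Suppose that $y\in\mathcal X$ and a fixed $\varrho>0$ satisfy $|f(y)-\hat f_{n,\theta}(y)|\le\varrho s_{n,\theta}(y)$ for all $\theta$ and all $n\in[N/4,N]$. Then, for these $n$,*
$$\tfrac12\Phi(-\varrho/b_N)\,(z_n-f(y))\le z_n-z_{n+1}+(R+S)s_n(x_{n+1}).\tag{7}$$
*If $\varrho^2<2k$, then also $z_{\lceil N/2\rceil}-f(y)\le N^{-\nu/d+\varrho^2/(2k)+o(1)}$.*

*(ii) Consider TS with $\omega=1-R^2/(2k)>0$. On $\mathcal A_N$ we have $r_N\le N^{-\omega\nu/d+o(1)}$, outside an event of probability at most $\exp(-N^{\omega+o(1)})$.*

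For the negative results, concentration of the posterior is not enough. The improvement expected at the best candidate may itself be exponentially small, so a small posterior probability of a large scale could dominate it. We therefore need a relative bound.

**Lemma 10.** *Fix $R,\lambda>0$. Let $u,v\ge0$ be functions on $(0,\infty)$ with $u(\sigma)\le1+\sigma$. Suppose that, for some $A>0$ and $L>\lambda$,*
$$u(\sigma)\le Ae^{-L/\sigma^2}\quad\text{and}\quad v(\sigma)\ge e^{-\lambda/\sigma^2}\qquad\text{for }\sigma\le b.$$
*Then, for $n\ge n_1$ and $0<R_{n,\theta}\le R$,*
$$\mathbb E_{n,\theta}[u(\bar\sigma)]\le\big(Ae^{-(L-\lambda)/b^2}+e^{-\gamma n}\big)\,\mathbb E_{n,\theta}[v(\bar\sigma)]\tag{8}$$
*in each of the following cases:*

*(i) $\kappa<k<\infty$, $b^2=k/\log n$, and $\gamma>0$ is a suitable constant;*

*(ii) condition (5) holds, $t_n\equiv0$, $\gamma>0$ is arbitrary, and $b^2=k/n$ for a suitable $k$.*

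*The constants $n_1,\gamma,k$ do not depend on $u,v,A,L$ or on the data.*

It follows that, in the presence of a plateau, points that are clearly worse are eventually ignored.

**Lemma 11.** *Let $\kappa<k<\infty$, let $G>g>0$, and let $U\subset\mathcal X$ be a ball. There are $n_1$ and $\gamma>0$ with the following property. Suppose that $\|f\|\le g$, $f=0$ on $U$, $n\ge n_1$ and $z_n=0$. For $\eta\in(0,1/2]$, put*
$$\mathcal B_n=\{s_n(x_{n+1})\le\eta,\ f(x_{n+1})\ge G\eta\}.$$

*(i) Under EI, $\mathcal B_n$ cannot occur if $(G-g)^2/2-g^2>k\nu/d$.*

*(ii) Under TS, if $\delta\in(0,1)$ and $D=\big((1-\delta)(G-g)^2/2-g^2\big)/k>0$, then*
$$\mathbb P_n(\mathcal B_n)\le\eta^{-C_1/\delta}n^{-D}+e^{-\gamma n}.$$

Theorems 2 and 3(ii) follow by hiding a dip in the ignored region. In Theorem 4, a neighborhood of the best point takes the place of the plateau.

## 6 Conclusion

We characterized the priors on the process variance for which fully Bayesian EI and TS converge on a Matérn RKHS. The usual priors fail, while a sufficiently thin prior or a slowly vanishing truncation gives the minimax exponent. The analysis assumes noise-free evaluations, finite smoothness and a compact set of length scales. It leaves open the boundary case $\|f\|=R_c$, and whether EI fails on an open set when $\nu\ge2$.

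## Appendix A. Known results

Fix a smooth function $\psi$ supported in the open unit ball, with $0\le\psi\le\psi(0)=1$. For a ball $B$ with center $y$ and radius $\ell\le1$, put $\psi_B(x)=\psi((x-y)/\ell)$.

**Fact 12.** *The following hold uniformly in $\theta\in\Theta$ and in the design.*

*(a) The seminorms $\|\cdot\|_\theta$ are equivalent to each other, and to $\|\cdot\|_H$ on $V_1$. With $\beta=\min(\nu,1)/2$,*
$$|f(x)-f(y)|\le C\|f\|_\theta|x-y|^\beta.$$
*In particular, $s_n$ is continuous and $s_n(x)\le C|x-x_1|^\beta$.*

*(b) We have $\|\psi_B\|\le C\ell^{-\nu}$. Hence $s_{n,\theta}(y)\ge c\ell^\nu$ if $y$ is at distance at least $\ell$ from the design.*

*(c) Let $\Lambda f=\sum_iw_if(y_i)$ vanish on polynomials of degree at most $\lfloor\nu\rfloor$, where the points $y_i\in\mathcal X$ form a set of diameter at most $\ell$. Then $|\Lambda f|\le C\ell^\nu\|f\|_\theta\sum_i|w_i|$.*

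Part (a) follows by comparing spectral densities and by the Sobolev embedding. Part (b) follows by scaling the Fourier transform. For (c), Taylor's formula bounds the Fourier transform of $\Lambda$ by $C\min(1,\ell|\xi|)^{\lfloor\nu\rfloor+1}\sum_i|w_i|$. One then applies the Cauchy–Schwarz inequality together with
$$\int\min(1,\ell|\xi|)^{2\lfloor\nu\rfloor+2}|\xi|^{-2\nu-d}\,d\xi=C\ell^{2\nu}.$$

**Fact 13** (Dudley and Borell–TIS; Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1). *Let $W$ be a continuous centered Gaussian process on a compact set, with variance at most $\eta^2$. Let $\mathcal N(\cdot)$ denote the covering numbers in its canonical metric. Then $\mathbb E\sup W\le C\int_0^{2\eta}\sqrt{\log\mathcal N(t)}\,dt$, and $\mathbb P(\sup W\ge\mathbb E\sup W+\eta y)\le e^{-y^2/2}$ for $y\ge0$.*

**Fact 14.** *For $G>0$, we have $\mathbb E(\sigma Z-G)_+\le\sigma e^{-G^2/(2\sigma^2)}$. As $\sigma\downarrow0$, both $\mathbb E(\sigma Z-G)_+$ and $\Phi(-G/\sigma)$ equal $\exp(-(1+o(1))G^2/(2\sigma^2))$. In particular, both exceed $e^{-G^2/\sigma^2}$ for small $\sigma$.*

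## Appendix B. Proofs of the lemmas

Put $M_\lambda(b)=\int_{(0,b]}e^{-\lambda/\sigma^2}\bar\pi(d\sigma)$, which tends to zero as $b\downarrow0$. For $\lambda<\lambda'$, Hölder's inequality under the finite measure $e^{-\lambda/(2\sigma^2)}\bar\pi$ gives
$$M_{\lambda'}\le M_\lambda\le C'M_{\lambda'}^{\lambda/(2\lambda'-\lambda)}.$$
Also $M_2(b)\le M(b)\le M_{1/2}(b)$ for small $b$. Hence $\log(1/M_\lambda(b))$ and $\log(1/M(b))$ agree up to a constant factor for small $b$. We may therefore replace $M$ by any $M_\lambda$ in (4), (5) and (6).

### B.1 Proof of Lemma 6

Let $e_x\in H$ represent evaluation at $x$. Suppose that $m$ indices satisfy the inequality, and let $y_1,\dots,y_m$ be the corresponding points in order. By Fact 12(a), each $e_{y_j}$ is at distance at least $c\eta$ from the span of its predecessors. Their Gram matrix $\Gamma$ thus satisfies $\det\Gamma\ge(c\eta)^{2m}$.

Apply Fact 12(c) to the error of local tensor-product Lagrange interpolation on a regular grid. For every $j\ge0$, this gives a subspace of dimension at most $j$ within distance $C(j+1)^{-\nu/d}$ of every $e_x$. The eigenvalues $\alpha_1\ge\dots\ge\alpha_m$ of $\Gamma$ therefore satisfy
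$$\sum_{i>j}\alpha_i\le Cm(j+1)^{-2\nu/d}.$$
Taking $j=\lfloor i/2\rfloor$ gives $\alpha_i\le Cm\,i^{-1-2\nu/d}$. Since $m!\ge(m/e)^m$, we obtain $\det\Gamma\le(Cm^{-2\nu/d})^m$. Comparing the two bounds proves the claim. ∎

### B.2 Proof of Lemma 7

By Fact 12(a), the canonical metric of $W_{n,\theta}$ is at most $C|x-x'|^\beta$. Fact 13 bounds the expected supremum of $-W_{n,\theta}$ over $\{s_n\le\eta\}$ by $\eta y_0$, where $y_0=C\sqrt{\log(1/\eta)}$. It then bounds the probability by $\exp(-(y-y_0)_+^2/2)$. The claim follows from
$$(y-y_0)_+^2\ge(1-\delta)y^2-y_0^2/\delta.\qquad∎$$

### B.3 Proof of Lemma 8

Compare (2) with the same law for $n=n_0$ and $R_{n,\theta}=R$. The density ratio is nonincreasing in $\sigma$, so the latter law has the larger mean. Adding $t_{n_0}$ to this mean gives $S$.

If the hypothesis of (i) or (ii) is met through the truncation, the claim follows from $t_n\ge t_N\ge b_N$. So assume that it is met through the prior. Choose $A\ge1$ with $\bar\pi((0,A])>0$. For $n\le N$, the right side of (2) has total mass at least $A^{-N}M_{R^2/2}(A)$. It suffices to show that its mass on $(0,b_N]$ decays faster than every exponential in $N$.

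(i) Put $\lambda=R_0^2/4$ and take $k'\in(k,\kappa_\pi)$. There are arbitrarily small $b$ with $M_\lambda(b)\le\exp(-e^{k'/b^2})$. For such $b$, let $N=\lceil e^{k/b^2}\rceil$, so that $b_N\le b$. The mass on $(0,b]$ is at most
$$M_\lambda(b)\sup_\sigma\sigma^{-(n-n_0)}e^{-\lambda/\sigma^2}\le\exp\big(-(N-1)^{k'/k}\big)(1+N/\lambda)^N.$$
This decays as required because $k'>k$.

(ii) For all small $\sigma$, we have $M_1(\sigma)\le\exp(-e^{2k/\sigma^2})$. If $\sigma\le b_N$, then $N\le e^{k/\sigma^2}$. Hence $\sigma^{-N}e^{1/\sigma^2}\le M_1(\sigma)^{-1/2}$ on $(0,b_N]$ for large $N$. The mass on this interval is at most
$$\int_{(0,b_N]}M_1^{-1/2}\,dM_1\le2M_1(b_N)^{1/2}\le2e^{-N^2/2}.\qquad∎$$

### B.4 Proof of Lemma 9

At a flat step, (1) and the selection rule give
$$r_n\le Rs_n(x^*)\le Rs_n(x_{n+1}).\tag{9}$$

(i) Put $p=\Phi(-\varrho/b_N)/2=N^{-\varrho^2/(2k)+o(1)}$. At a flat step, (7) follows from (9).

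At any other active step, $\mathbb P_n(F(y)\le f(y))\ge p$. The expected improvement at $y$ is thus at least $p(z_n-f(y))$. By (1), the expected improvement at $x_{n+1}$ is at most
$$(z_n-f(x_{n+1}))_++(R+S)s_n(x_{n+1}).$$
Since $x_{n+1}$ is a maximizer, (7) follows.

Choose $\eta$ with $C_0\eta^{-d/\nu}=N/10$. For $N\ge20$, Lemma 6 shows that at least $N/10$ steps in $[N/4,N/2)$ have $s_n(x_{n+1})\le\eta$. While $z_n-f(y)>2(R+S)\eta/p$, each such step multiplies $z_n-f(y)$ by at most $1-p/2$, by (7). This sequence is nonincreasing and at most $CR$, so
$$z_{\lceil N/2\rceil}-f(y)\le2(R+S)\eta/p+CRe^{-pN/20}.$$
This is the stated bound when $\varrho^2<2k$.

(ii) We use the optimism argument familiar from the analysis of TS (Agrawal and Goyal, 2013). Put $p=\Phi(-R/b_N)/8$, so that $pN=N^{\omega+o(1)}$. For large $N$, define $\eta\le1/2$, $y>0$ and $\zeta$ by
$$C_0\eta^{-d/\nu}=pN/4,\qquad\eta^{-2C_1}e^{-y^2/4}=4p,\qquad\zeta=(R+4Sy)\eta.$$
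Then $y=O(\sqrt{\log N})$ and $\zeta=N^{-\omega\nu/d+o(1)}$.

Let $\mathcal E_n$ be the event that step $n$ is not active, or $s_n(x_{n+1})>\eta$, or $r_{n+1}\le\zeta$. We claim that $\mathbb P_n(\mathcal E_n)\ge p$. By (9), it suffices to treat an active non-flat step with $r_n>0$.

By Markov's inequality, a single draw has $\bar\sigma\in[b_N,4S]$ with probability at least $1/4$. Given $\theta$ and such a scale, $F(x^*)\le f(x^*)$ has probability at least $8p$ by (1). By Lemma 7 with $\delta=1/2$, we also have $F\ge f-\zeta$ on $\{s_n\le\eta\}$, except with probability at most $4p$.

So both properties hold with probability at least $p$. Such a draw is accepted, and its minimizer $x$ satisfies $s_n(x)>\eta$ or $f(x)\le f(x^*)+\zeta$. This proves the claim.

There are at least $N/2$ steps in $[N/4,N)$. By comparison with a binomial variable and the Chernoff bound, more than $pN/4$ of their events $\mathcal E_n$ occur, except with probability at most $e^{-pN/16}$. On $\mathcal A_N$, Lemma 6 then forces $r_N\le\zeta$. ∎

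### B.5 Proof of Lemma 10

In both cases $t_n\le b$ for large $n$. Then $\sigma\le b$ implies $\sigma\le\bar\sigma\le b$, and $\sigma>b$ implies $\bar\sigma=\sigma$. On $\{\sigma\le b\}$ we have $u(\bar\sigma)\le Ae^{-(L-\lambda)/b^2}v(\bar\sigma)$, which gives the first term of (8).

For the remaining part, take any $a<b$. On $\{\sigma\le a\}$ we have $v(\bar\sigma)\ge e^{-\lambda/\sigma^2}$. The normalizing constant of (2) cancels in the following ratio:
$$\frac{\mathbb E_{n,\theta}[u(\bar\sigma);\sigma>b]}{\mathbb E_{n,\theta}[v(\bar\sigma)]}\le\Big(\frac ab\Big)^{n-n_0}\,\frac{e^{1/b^2}\int(1+\sigma)e^{-1/\sigma^2}\bar\pi(d\sigma)}{M_{\lambda+R^2/2}(a)}.\tag{10}$$

(i) Take $\kappa<k'<k''<k$ and $a^2=k''/\log n$. For large $n$, the last denominator is at least $\exp(-n^{k'/k''})$. Thus (10) is at most
$$C'(k''/k)^{n/2}\,n^{1/k}\exp(n^{k'/k''}),$$
which decays exponentially in $n$.

(ii) Take $a^2=1/n$ and $k>1$. By (5), the bound (10) is at most $k^{-(n-n_0)/2}e^{C'n}$ for large $n$, with $C'$ independent of $k$. It remains to choose $k$ large. ∎

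### B.6 Proof of Lemma 11

At a flat step, $\hat f_{n,\theta}\equiv0$, so $f\le gs_n$ and $\mathcal B_n$ is impossible. Consider a non-flat step. By (1), every $x$ with $s_n(x)\le\eta$ and $f(x)\ge G\eta$, and every $y\in U$, satisfy
$$\hat f_{n,\theta}(x)\ge(G-g)\eta\ge(G-g)s_{n,\theta}(x),\qquad\hat f_{n,\theta}(y)\le gs_{n,\theta}(y).$$

(i) By comparing volumes, some $y\in U$ is at distance at least $c'n^{-1/d}$ from the design. Fact 12 and (3) give, for all $\theta$,
$$\mathrm{EI}_{n,\theta}(y)\ge c''n^{-\nu/d}I_{n,\theta}(g),\qquad\mathrm{EI}_{n,\theta}(x)\le CI_{n,\theta}(G-g).$$
By Fact 14, Lemma 10(i) applies for large $n$ with $A=1$, $L=(G-g)^2/2$ and $\lambda=g^2$. It yields
$$I_{n,\theta}(G-g)/I_{n,\theta}(g)\le n^{-(L-\lambda)/k}+e^{-\gamma n}=o(n^{-\nu/d}).$$
So for large $n$, the point $y$ is strictly better than $x$ for every $\theta$, and $x$ is not selected.

(ii) An accepted draw that leads to $\mathcal B_n$ satisfies
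$$\inf_{\{s_n\le\eta\}}W_{n,\theta}\le-(G-g)\eta/\bar\sigma.$$
Let $u(\bar\sigma)$ be the probability of this inequality given $\theta$ and $\bar\sigma$. Any unevaluated $y\in U$ shows that the conditional probability of acceptance is at least $v(\bar\sigma)=\Phi(-g/\bar\sigma)$. Hence
$$\mathbb P_n(\mathcal B_n)\le\mathbb E_n[u(\bar\sigma)]/\mathbb E_n[v(\bar\sigma)].$$
By Lemma 7 and Fact 14, Lemma 10(i) applies for each $\theta$ with $A=\eta^{-C_1/\delta}$, $L=(1-\delta)(G-g)^2/2$ and $\lambda=g^2$. Integrating (8) against $\mu_n$ finishes the proof. ∎

## Appendix C. Proofs of the theorems

### C.1 Proof of Theorem 1

Let $\|f\|\le R$. If every step is flat, then $r_n\to0$ by (9) and Lemma 6. Otherwise, there are an integer $n_2$ and a rational $R_0>0$ such that $R_{n,\theta}\ge R_0$ for all $\theta$ and all $n\ge n_2$. It suffices to work on each of these countably many events.

Choose $k$ with $R^2/(2k)<\min(1,\nu/d)$. By Lemma 8(i), $\mathcal A_N$ holds along an infinite deterministic sequence of $N$. Apply Lemma 9, with $y=x^*$ and $\varrho=R$ for EI. It gives $r_N\to0$ in probability along this sequence. Since $r_n$ is nonincreasing, $r_n\to0$ almost surely.

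Under (6), Lemma 8(ii) shows that $\mathcal A_N$ holds surely for all large $N$, uniformly over the ball. Since $r_N\le CR$, Lemma 9 gives
$$\sup_{\|f\|\le R}\mathbb E[r_N]\le N^{-\nu/d+\max(1,\nu/d)R^2/(2k)+o(1)}.$$
As $k$ can be arbitrarily large, the rate follows. ∎

### C.2 Proof of Theorem 2

Take $\lceil2/\varepsilon\rceil$ disjoint balls in $\mathcal X$, with a common radius depending only on $\varepsilon$ and $d$. One of them, $U'$, contains $x_1$ with probability at most $\varepsilon/2$. Let $U$ be another. Let $\varphi:\mathcal X\to[0,1]$ be smooth, supported in $U'$, and equal to $1$ on the concentric ball $Q$ of half the radius.

Put $g=\sqrt k$ and $G=C\sqrt k$. Choose $C$ so large that the condition of Lemma 11(i) holds, and that $D\ge2+2C_1\nu/d$ in Lemma 11(ii) with $\delta=1/2$.

For small $\eta$, run the policy on $f_0=G\eta\varphi$, which satisfies $\|f_0\|\le g$. On the event $\{x_1\notin U'\}$, we have $z_n=0$ for all $n$. Put $n_2=\lceil\eta^{-d/\nu}\rceil$, which exceeds $\max(n_1,\bar n)$ for small $\eta$. Every evaluation in $Q$ is then of one of three kinds:

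- it is among the first $n_2$ evaluations;
- it comes from a step with $s_n(x_{n+1})>\eta$;
- it comes from a step $n\ge n_2$ at which $\mathcal B_n$ occurs.

Lemma 6 bounds the number of the second kind. By Lemma 11, the expected number of the third kind is at most $\sum_{n\ge n_2}(n^{-2}+e^{-\gamma n})$, which is at most $1$ for small $\eta$. Therefore
$$\mathbb E\big[\#\{n:x_n\in Q\};\ x_1\notin U'\big]\le C\eta^{-d/\nu}.$$

The ball $Q$ contains at least $2C\eta^{-d/\nu}/\varepsilon$ disjoint balls of radius $c_\varepsilon\eta^{1/\nu}$. So for one of them, $B$, the probability that $x_1\notin U'$ and $B$ is ever visited is at most $\varepsilon/2$.

Put $f=f_0-2G\eta\psi_B$. Then $\min f=-G\eta$, and Fact 12(b) gives $\|f\|\le C_\varepsilon\sqrt k$. Couple the runs on $f$ and $f_0$ so that they agree until the first visit to $B$. With probability at least $1-\varepsilon$ there is no such visit, and then $r_n\ge G\eta$ for all $n$. ∎

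### C.3 Proof of Theorem 3

We drop $\theta$ from the notation.

(i) Take $R\in(\|f\|,R_c)$. For TS, the argument of Appendix C.1 applies with any $k\in(R^2/2,\kappa)$.

For EI, choose $k<\kappa$ and $\varrho>0$ such that
$$R^2+\varrho^2<2k\nu/d,\qquad\varrho^2<2k.$$
Fix a run. As in Appendix C.1, we may assume that $\mathcal A_N$ holds for infinitely many $N$. Let $y$ minimize $f$ over the closure of $\{x_1,x_2,\dots\}$, so that $f(y)=\lim_nz_n$.

The residual $h_n=f-\hat f_n$ is the orthogonal projection of $h_1$ onto $V_n$. These subspaces decrease, so $h_n$ converges in norm to some $h_\infty\in\bigcap_nV_n$. By continuity, $h_\infty(y)=0$. Hence, for large $n$,
$$|f(y)-\hat f_n(y)|=|(h_n-h_\infty)(y)|\le\varrho s_n(y).$$
Lemma 9(i) gives
$$z_{\lceil N/2\rceil}-\lim_nz_n\le N^{-\nu/d+\varrho^2/(2k)+o(1)}.$$
The same bound holds for $z_n-z_{n+1}$ at every step $n\ge N/2$.

By Lemma 6, some $n\in[N/2,N]$ has $s_n(x_{n+1})\le CN^{-\nu/d}$. At this step, apply (7) with $(x^*,R)$ in place of $(y,\varrho)$. We obtain
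$$r_N\le r_n\le N^{-\nu/d+(R^2+\varrho^2)/(2k)+o(1)}.$$
The right side tends to zero, which proves consistency.

(ii) Take $G\in(R_c,R)$. Choose $k>\kappa$ close to $\kappa$, and $g,\delta>0$ small, such that
$$g+(1+g)^2G\le R.$$
We also require the condition of Lemma 11(i) for EI, and $D>1$ in Lemma 11(ii) for TS. Both are possible because $G>R_c$. Let $\varphi\ge0$ be smooth, equal to $0$ on a ball $U\subset\mathcal X$ and to $1$ on a ball $Q\subset\mathcal X$.

For an open ball $B\subset Q$, let $V_B$ consist of the functions in $H$ that vanish outside $B$. Put
$$s_B(x)=\sup\{h(x):h\in V_B,\ \|h\|\le1\},\qquad\eta=(1+g)\max s_B.$$
By Fact 12, $s_B$ is continuous, $\eta>0$, and $\eta\to0$ as $B$ shrinks. Fix $B$ so small that $\eta\le1/2$ and $f_0=G\eta\varphi$ has $\|f_0\|\le g$.

Take a dense sequence of distinct points in $\mathcal X\setminus B$, starting in $U$. Along this sequence $V_n$ decreases to $V_B$, so $s_n$ decreases to $s_B$. The convergence is uniform by Dini's theorem. Use the first $\bar n$ points as the initial design, with $\bar n\ge\max(n_0,n_1)$ so large that $s_{\bar n}\le\eta$.

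In the run on $f_0$, we have $z_n=0$, and a visit to $B$ at step $n$ implies $\mathcal B_n$. By Lemma 11, EI never visits $B$. TS visits it with probability at most
$$\sum_{n\ge\bar n}\big(\eta^{-C_1/\delta}n^{-D}+e^{-\gamma n}\big),$$
which is at most $\varepsilon$ for large $\bar n$.

Finally, take $h\in V_B$ with $\|h\|=1$ and $\max h=\max s_B$. Put $f=f_0-(1+g)^2Gh$. Then $\|f\|\le R$, $f=f_0\ge0$ outside $B$, and $\min f\le-gG\eta$. The coupling of Appendix C.2 completes the proof. ∎

### C.4 Proof of Theorem 4

Two different values are observed initially, so no step is flat. Let $x^\circ$ be a best point at step $n$. By Fact 12(a) and the boundary assumption, the closed ball of radius $\ell_0$ around $x^\circ$ lies in $\mathcal X$, where $\ell_0\in(0,1]$ depends only on $R,a$ and the kernel family.

Put $\eta=C\ell^\beta$. Since $\hat f_{n,\theta}(x_1)=f(x_1)$, Fact 12(a) gives, for small $\ell$,
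$$s_n(x)\le\eta\quad\text{and}\quad\hat f_{n,\theta}(x)\ge z_n+a/2\qquad\text{whenever }|x-x_1|\le\ell.\tag{11}$$

**Under EI.** Consider the $n$ shells
$$\{x:\ell_02^{-j-1}<|x-x^\circ|\le\ell_02^{-j}\},\qquad 0\le j<n.$$
One of them contains no design point. For this $j$, take a vector $w$ of length $\frac34\ell_02^{-j}$. Both points $x^\circ\pm w$ are at distance at least $|w|/3$ from the design.

Since $\nu<2$, Fact 12(c) applies to the second difference $f(x^\circ+w)+f(x^\circ-w)-2f(x^\circ)$. So one of the two points, $y$, satisfies $f(y)\le z_n+CR|w|^\nu$. Fact 12(b) gives $s_{n,\theta}(y)\ge c|w|^\nu$. By (1), it follows that $\hat f_{n,\theta}(y)-z_n\le gs_{n,\theta}(y)$ with $g=CR$. Hence, for all $\theta$,
$$\mathrm{EI}_{n,\theta}(y)\ge c\,\ell_0^\nu2^{-\nu n}I_{n,\theta}(g).$$

Apply Lemma 10(ii) with $\gamma=\nu$ and $\lambda=g^2$, and choose $G$ with $G^2/2-g^2\ge k\nu$. Together with Fact 14, this gives $I_{n,\theta}(G)\le2e^{-\nu n}I_{n,\theta}(g)$ for large $n$. By monotonicity in $G$, the same holds for all $n$ with a constant $C'$ in place of $2$. Neither $G$ nor $C'$ depends on $\ell$ or $f$.

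If $\eta\le a/(2G)$, then (3) and (11) give
$$\mathrm{EI}_{n,\theta}(x)\le C'\eta e^{-\nu n}I_{n,\theta}(g)\qquad\text{whenever }|x-x_1|\le\ell.$$
For small $\ell$, this is less than $\mathrm{EI}_{n,\theta}(y)$ for all $n$ and $\theta$. No such $x$ is ever selected.

**Under TS.** We first show that a draw is accepted with probability at least $1/2$. Fix the history, $\theta$ and $\bar\sigma$. Put $\alpha=\min(\nu,1)$, and let $w\to0$ along the first coordinate axis.

The function $\hat f_{n,\theta}$ is a constant plus a finite combination of kernel translates. The spectral density has a finite moment of order $3\alpha/2\le2$. Hence
$$\hat f_{n,\theta}(x^\circ+w)+\hat f_{n,\theta}(x^\circ-w)-2z_n=O(|w|^{3\alpha/2}).$$
On the other hand, $s_{n,\theta}(x^\circ\pm w)\ge c'|w|^\alpha$ for small $w$. For $\nu\le1$, this is Fact 12(b). For $\nu>1$, it follows by taking a smooth function in $V_n$ whose first partial derivative at $x^\circ$ is nonzero.

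So one of the two points $y=x^\circ\pm w$ satisfies $\hat f_{n,\theta}(y)-z_n\le o(s_{n,\theta}(y))$. The event $F(y)<z_n$ then has probability at least $1/2-o(1)$. Letting $w\to0$ proves the acceptance bound.

By (11) and Lemma 7 with $\delta=1/2$, it follows that
$$\mathbb P_n(|x_{n+1}-x_1|\le\ell)\le2\,\mathbb E_n[u(\bar\sigma)],\qquad u(\sigma)=\min\Big\{1,\ \eta^{-2C_1}e^{-a^2/(16\eta^2\sigma^2)}\Big\}.$$
Fix $k>\kappa$. For small $\eta$ and $n\ge n_1$, Lemma 10(i) with $v\equiv1$ and $\lambda=1$ gives
$$\mathbb E_n[u(\bar\sigma)]\le\eta^{-2C_1}n^{-(a^2/(16\eta^2)-1)/k}+e^{-\gamma n}.$$

Choose $n_2\ge\max(n_1,2)$, independently of $\eta$, with $\sum_{n\ge n_2}e^{-\gamma n}\le\varepsilon/4$. The sum over $n\ge n_2$ of the first terms tends to zero with $\eta$. For each of the finitely many $n<n_2$, Markov's inequality at level $\eta^{-1/2}$ gives
$$\mathbb E_n[u(\bar\sigma)]\le S\sqrt\eta+\eta^{-2C_1}e^{-a^2/(16\eta)},$$
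which also tends to zero. For small $\ell$, the total probability of a visit is therefore at most $\varepsilon$.

**The open set.** Let $x_2$ be the interior initial point. Choose a smooth $f_0:\mathcal X\to[0,3]$ with $f_0(x_2)=0$ and $f_0=3$ on $\{x_1\}\cup\partial\mathcal X$. Take $\ell$ as above for $R=\|f_0\|+1$ and $a=1$. Let $B\subset\mathcal X$ be a ball that lies within distance $\ell$ of $x_1$ and contains no initial point.

Every $h$ in a small open ball of $H$ around zero satisfies $\|h\|\le1$ and $\sup|h|\le1$. For such $h$, the run on $f_0+h$ avoids $B$ with probability at least $1-\varepsilon$. On this event it coincides with the run on
$$f=f_0+h-6\psi_B.$$
All observed values are then at least $-1$, while $\min f\le-2$. Thus $r_n\ge1$ for all $n$. ∎
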